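\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Primal and Dual Rates for Conic Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum conic descent (MOCO) minimizes a smooth convex function over a cone, using one linear minimization over the intersection of the cone and the unit ball per iteration. Li and Giannakis bounded its primal error by $2L\|x^*\|^2/(k+2)$ and its dual residual by $O(1/\sqrt k)$. We show that the best rates available from this oracle are set by one geometric quantity $\kappa_k\le 4k$, which is $o(k)$ for every uniformly convex norm. A method with no tuning parameters attains primal error $O(\kappa_k/k^2)$, and its guarantee never exceeds $2L\|x^*\|^2/(k+2)$. The dual residual can be reduced to $O(\sqrt{\kappa_k}/k^{3/2})$ under exact complementary slackness, and to $O(\kappa_k/k^2)$ under one-sided slackness. All three rates have matching lower bounds, so exact slackness has a provable cost. The method also runs in low memory on semidefinite programs, where it has rate $O(1/k^2)$ at strictly complementary rank-one solutions.
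\end{abstract}

\section{Introduction}

We study the conic problem
\begin{equation}\label{eq.prob}
\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad x\in\K,
\end{equation}
where $\K$ is a closed convex cone, and $f$ is convex and $L$-smooth in a norm $\|\cdot\|$. The cone is accessed through the \emph{conic oracle}
\[
v(g)\in\argmin_{v\in\C}\ip gv,\qquad \C:=\{v\in\K:\|v\|\le1\}.
\]
For the positive semidefinite cone with the trace norm, one call is one extreme eigenvector computation. Unlike Frank--Wolfe (FW) methods \cite{jaggi}, methods based on this oracle need no bound on the norm $R:=\|x^*\|$ of a solution.

Duchi, Hinder, Naber and Ye \cite{duchi} introduced conic descent (CD) and proved an $O(1/k)$ rate. Li and Giannakis \cite{LG} added momentum. Their main result is that the primal error of MOCO after $k+1$ oracle calls is at most
\begin{equation}\label{eq.moco}
\frac{2LR^2}{k+2}-\rho_k,
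\end{equation}
where $\rho_k\ge0$ is an average of Bregman divergences along the trajectory. They also bound the distance from the gradient to the dual cone, and a computable stopping criterion, by $O(LR/\sqrt k)$.

For FW on general compact sets, the order $1/k$ cannot be improved \cite{jaggi,lan}, although the leading constant can \cite{pep}. Faster rates are known when curvature is available. Proximal methods tuned to the $\ell_p$ norm attain $k^{-2}$ for $1<p\le2$ and $k^{-1-2/p}$ for $p>2$ \cite{NN,DG}. Gauge FW \cite[Sec.~5.2]{WAL} rests on the observation that a linear function plus a squared gauge is minimized by one linear oracle call and a rescaling. Hence those classical exponents are within reach of the conic oracle when the geometry is known, and we do not claim them as new. Safeguarded acceleration with a strongly convex regularizer is studied in \cite{CX}.

On the dual side, optimal rates for small gradients in $\ell_p$ are known without constraints; see \cite{kim} for $p\le2$, \cite{pell} for $p>2$, and \cite{YY} for parameter-free methods. Both \cite{kim} and \cite{pell} list constrained problems as future work.

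This paper treats all cones and norms together through a flatness parameter $\kappa_k\in[1,4k]$. The contributions are as follows; see also Table~\ref{tab}.
\begin{itemize}
\item A new method, optimistic conic descent (OPCO), multiplies the first term of \eqref{eq.moco} by a computable factor that is at most $\min\{1,100\kappa_k/(k+1)\}$. It makes one oracle call per iteration and knows none of $L$, $R$ and $\kappa_k$.
\item We obtain dual rates under both exact and one-sided complementary slackness. The second extends the accelerated small-gradient rates of \cite{kim,pell} to arbitrary cone constraints.
\item We prove lower bounds that match these three rates up to absolute constants, from bounded $\kappa_k$ to $\kappa_k$ of order $k$. In particular, the order of \eqref{eq.moco} cannot be improved without reference to the geometry.
\item For semidefinite programs (SDPs), OPCO has the same order of memory use as MOCO, and it accelerates automatically at strictly complementary rank-one solutions.
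\end{itemize}

\begin{table}[t]
\centering
\caption{Rates after $O(k)$ oracle calls, up to absolute constants}\label{tab}
\begin{tabular}{lcc}
\toprule
Quantity & MOCO \cite{LG} & This paper\\
\midrule
Primal error & $LR^2/k$ & $\kappa_kLR^2/k^2$\\
Dual residual with $\ip{\nabla f(x)}x=0$ & $LR/\sqrt k$ & $\sqrt{\kappa_k}\,LR/k^{3/2}$\\
Dual residual with $\ip{\nabla f(x)}x\le0$ & $LR/\sqrt k$ & $\kappa_kLR/k^2$\\
Stopping criterion & $LR/\sqrt k$ & $\kappa_kLR/k^2$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Notational conventions.} The dual norm is $\|\cdot\|_*$, the dual cone is $\K^*$, and $a_\pm:=\max\{\pm a,0\}$. We write $D_f(x,y):=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$ and
\[
\sigma(g):=-\ip g{v(g)}=\dist_*(g,\K^*),\qquad z(g):=\sigma(g)v(g).
\]
The second expression for $\sigma$ follows from the minimax theorem. The \emph{dual residual} at $x$ is $\sigma(\nabla f(x))$. If $\sigma(g)>0$, then $\|v(g)\|=1$; otherwise we take $v(g)=0$. By homogeneity, $-\ip gx\le\sigma(g)\|x\|$ on $\K$, and
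\begin{equation}\label{eq.z}
\max_{z\in\K}\big\{-\ip gz-\tfrac12\|z\|^2\big\}=\tfrac12\sigma(g)^2,\quad\text{attained at } z=z(g).
\end{equation}

\section{Understanding the Conic Oracle Geometrically}

\subsection{Basic assumptions}

The following two assumptions are in force throughout.

\begin{assumption}[Smooth convex loss]\label{as.1}
The function $f$ is differentiable, and $D_f(x,y)\ge\frac1{2L}\|\nabla f(x)-\nabla f(y)\|_*^2$ for all $x,y\in\K$.
\end{assumption}

This is the inequality of \cite[Lemma 3]{LG}. It holds for every convex function with $L$-Lipschitz gradient on $\mathbb R^d$, in any norm; see, e.g., \cite[Lemma 1]{kim}. It implies that $f$ is convex with $L$-Lipschitz gradient on $\K$. We state it as the hypothesis because it can fail for functions that are smooth and convex only on a subset \cite{drori}. In \cite{LG} it is needed only for the dual results, whereas we also use it for the primal one.

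\begin{assumption}[Attainment]\label{as.2}
The function $f$ attains its minimum $f^*$ over $\K$ at some $x^*$. It also attains its minimum over $\{\eta x+\theta v:\eta,\theta\ge0\}$ for all $x,v\in\K$.
\end{assumption}

If $f$ is strictly convex and has a minimizer, as in \cite{LG}, then its sublevel sets in $\K$ are bounded and Assumption~\ref{as.2} holds. Strict convexity itself is not needed below.

\subsection{Flatness}

When $\sigma(g)>0$, the relative suboptimality of $w\in\C$ as an answer to the query $g$ is
\[
t(g,w):=1+\ip gw/\sigma(g)\ge0 .
\]
Flatness measures how far a nearly optimal answer can be from an optimal one.

\begin{definition}
For $k\ge1$, the flatness $\kappa_k$ of $(\K,\|\cdot\|)$ is the least $\kappa\ge1$ such that
\begin{equation}\label{eq.flat}
\|v(g)-w\|^2\le\kappa\Big(\frac1k+t(g,w)\Big)
\end{equation}
for all $g$ with $\sigma(g)>0$, all choices of $v(g)$, and all $w\in\C$.
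\end{definition}

\begin{lemma}\label{lem.flat}
For every cone and in every dimension, the following hold.
\begin{enumerate}
\item[i)] For every norm, $\kappa_k\le4k$.
\item[ii)] For a Hilbert norm, $\|v(g)-w\|^2\le2t(g,w)$, so $\kappa_k\le2$.
\item[iii)] For the $\ell_p$ and Schatten-$p$ norms, $\kappa_k\le4/(p-1)$ if $1<p\le2$, and $\kappa_k\le6k^{1-2/p}$ if $2\le p<\infty$.
\item[iv)] Let $\delta(\epsilon):=\inf\{1-\|\frac{u+w}2\|:\|u\|,\|w\|\le1,\ \|u-w\|\ge\epsilon\}$. Then $\kappa_k\le\max\{k\epsilon^2,2/\delta(\epsilon)\}$ for all $\epsilon\in(0,2]$. Thus $\kappa_k=o(k)$ if the norm is uniformly convex.
\end{enumerate}
\end{lemma}

\subsection{The OPCO algorithm}

\begin{algorithm}[t]
\caption{Optimistic conic descent (OPCO), with $g_k:=\nabla f(x_k)$}\label{alg.1}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $x_0\in\K$ with $\ip{g_0}{x_0}=0$ (e.g., $x_0=0$), $H_0=g_0$, $Q_0=0$
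\For{$k=0,1,\dots$}
\State $v_k=v(H_k)$, $\sigma_k=-\ip{H_k}{v_k}$; if $\sigma_k=0$, return $x_k$
\If{$k\ge1$}
\State $\tau_k=\ip{H_{k-1}}{v_k}_-\,/\sigma_{k-1}$
\State $Q_k=\tau_k^2Q_{k-1}+\dfrac{k\,\|\tau_kv_{k-1}-\gamma_kv_k\|^2}{k+1-2\gamma_k}$
\EndIf
\State $x_{k+1}\in\argmin\{f(x):x=\eta x_k+\theta v_k,\ \eta,\theta\ge0\}$ \Comment{Planar search}
\State $\gamma_{k+1}=\min\{1,(k-Q_k)/8\}$ \Comment{Safeguard}
\State $H_{k+1}=H_k+(k+2)g_{k+1}+\gamma_{k+1}(k+1)(g_{k+1}-g_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg.1} differs from MOCO in two ways. The two line searches become one search in two variables, and the momentum receives a correction with weight $\gamma_k$. Note that $\tau_k\in[0,1]$ and $\gamma_1=0$. Lemma~\ref{lem.Q} below shows that $\gamma_k\in[0,1]$. Unrolling the last line gives
\begin{equation}\label{eq.H}
H_k=\sum_{i=1}^k i\big[(1-\gamma_i)g_{i-1}+\gamma_ig_i\big]+(k+1)g_k=:A_k\sum_{j=0}^k\alpha_{kj}g_j ,
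\end{equation}
where $A_k:=(k+1)(k+2)/2$ and the $\alpha_{kj}$ are convex weights. Put $\bar g_k:=H_k/A_k$.

With $\gamma_k\equiv0$, the vector $\bar g_k$ is the average used by MOCO. With $\gamma_k\equiv1$, the latest gradient is counted again as a prediction of the next one. The prediction helps when consecutive oracle answers are close, and it can hurt when they are not. The scalar $Q_k$ records the net effect, so that $k-Q_k$ measures the lead over \eqref{eq.moco}. The safeguard never risks more than this lead.

Several ingredients have precedents. Predicting the next gradient is optimism \cite{RS}, which is linked to acceleration in \cite{WAL} and is applied to FW, with an $O(1/k)$ guarantee, in \cite{MP}. Low-dimensional searches appear in Nemirovski's accelerated method \cite{nem} and in greedy algorithms with free relaxation \cite{tem}. Error bounds in terms of consecutive oracle answers appear in \cite{lan}. Hedging against a benchmark is familiar from online learning \cite{sani}. The new element is the scale-free recursion for $Q_k$, with its discount $\tau_k^2$, and its use to set $\gamma_k$.

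\section{Primal-Dual Convergence of OPCO}

If Alg.~\ref{alg.1} returns, then its output is optimal; see \eqref{eq.gap}. The statements below concern iterations at which it has not returned. All proofs are in the appendix.

\subsection{Primal convergence}

The first step is to bound $Q_k$.

\begin{lemma}\label{lem.Q}
We have $Q_k\le k$ for all $k\ge0$. Moreover, let $k\ge1$ and $\kappa\ge1$, and suppose that
\begin{equation}\label{eq.nu}
\nu_i:=\|\tau_iv_{i-1}-v_i\|^2\le\kappa\Big(\frac1k+1-\tau_i^2\Big)\quad\text{whenever }2\kappa<i\le k .
\end{equation}
Then $1+Q_k\le100\kappa$. Condition \eqref{eq.nu} always holds with $\kappa=\kappa_k$.
\end{lemma}

\begin{theorem}[Primal convergence]\label{thm.primal}
Let $\rho_k:=\sum_j\alpha_{kj}D_f(x^*,x_j)\ge0$. After $k+1$ oracle calls, OPCO satisfies
\[
f(x_{k+1})-f^*\le\frac{2LR^2(1+Q_k)}{(k+1)(k+2)}-\rho_k .
\]
In particular, for $k\ge1$,
\[
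f(x_{k+1})-f^*\le\frac{2LR^2}{k+2}\,\min\Big\{1,\frac{100\kappa_k}{k+1}\Big\}-\rho_k .
\]
\end{theorem}

The first entry of the minimum gives \eqref{eq.moco}, with $\rho_k$ now averaged along the trajectory of OPCO. By Lemma~\ref{lem.flat}, the second gives a dimension-free $o(1/k)$ rate for every uniformly convex norm. It gives $O(k^{-2})$ or $O(k^{-1-2/p})$ in the $\ell_p$ and Schatten-$p$ norms, $1<p<\infty$, over any cone. The algorithm is the same in all cases.

\subsection{Dual convergence}

Approximate KKT points are defined in \cite{LG} by feasibility, a small dual residual, and \emph{exact slackness} $\ip{\nabla f(x)}x=0$. We also consider \emph{one-sided slackness} $\ip{\nabla f(x)}x\le0$, which certifies the same primal accuracy. Indeed, if $x\in\K$ has one-sided slackness and dual residual $\epsilon$, then
\[
-\epsilon\|x\|\le\ip{\nabla f(x)}x\le0,\qquad f(x)-f^*\le\ip{\nabla f(x)}{x-x^*}\le\epsilon R .
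\]
As is usual for small gradients \cite{nes,kim,pell}, we follow the primal method by a second phase.

\begin{algorithm}[t]
\caption{Dual phase with one-sided slackness}\label{alg.2}
\begin{algorithmic}[1]
\State \textbf{Input:} $y_0\in\K$, $k\ge1$, $L$, $\kappa\ge\kappa_k$; set $r_0=0$
\For{$i=0,\dots,k-1$}
\State $\mu_i=2/(k-i+1)$, \ $\theta_i=(k-i)/(8\kappa L)$
\State $z_i=z\big((1-\mu_i)r_i+\mu_i\nabla f(y_i)\big)$
\State $\eta_i\in\argmin_{0\le\eta\le1}f\big(\eta(y_i+\theta_iz_i)\big)$, \ $y_{i+1}=\eta_i(y_i+\theta_iz_i)$
\State $r_{i+1}=(1-\mu_i)r_i+\mu_i\nabla f(y_{i+1})$
\EndFor
\State \textbf{Return:} $y_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Dual convergence]\label{thm.dual}
Let $k\ge1$, and let $y_0=x_{k+1}$ be produced by OPCO.
\begin{enumerate}
\item[i)] Let $y_{i+1}$ minimize $f$ over $\{\eta y_i+\theta v(\nabla f(y_i)):\eta,\theta\ge0\}$. Among $y_0,\dots,y_k$, let $y$ have the least dual residual. Then $y\in\K$, $\ip{\nabla f(y)}y=0$, and
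\[
\big[\dist_*(\nabla f(y),\K^*)\big]^2\le\frac{4L^2R^2\min\{k+1,100\kappa_k\}}{(k+1)^2(k+2)} .
\]
\item[ii)] Let $y$ instead be the output of Alg.~\ref{alg.2}. Then $y\in\K$, $\ip{\nabla f(y)}y\le0$, and
\[
\dist_*(\nabla f(y),\K^*)\le\frac{114\,\kappa LR}{k^2}.
\]
\end{enumerate}
Each procedure makes at most $2k+2$ oracle calls in total.
\end{theorem}

Part i) follows quickly from Theorem~\ref{thm.primal} and the descent property of CD. Its interest is that its rate is optimal. Alg.~\ref{alg.2} uses the time-reversed weights of mirror duality \cite{kim} and, as in \cite{pell}, an inexact smoothness inequality. The shrinking step, and a potential that tolerates it, are what control slackness on a cone. This is the only procedure in the paper that needs $L$ and a bound on $\kappa_k$.

\subsection{Stopping criterion}

The oracle provides $\dist_*(\bar g_k,\K^*)=\sigma_k/A_k$ at every iteration of OPCO.

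\begin{theorem}[Stopping criterion]\label{thm.stop}
OPCO satisfies $f(x_k)-f^*\le R\,\dist_*(\bar g_k,\K^*)$ and
\[
\dist_*(\bar g_k,\K^*)\le\frac{8LR(1+Q_k)}{(k+1)(k+2)} .
\]
\end{theorem}

The right side is $O(\kappa_kLR/k^2)$, and it is at most $8LR/(k+2)$ in every norm. The corresponding bound in \cite[Theorem 3]{LG} is $LR\sqrt{9.7/(k+1)}$.

\subsection{Matching lower bounds}

A \emph{conic oracle method} is a deterministic procedure that queries the oracle at arbitrary, adaptively chosen vectors. Its only other information is unlimited access to $f$, $\nabla f$, $\|\cdot\|$ and membership in $\K$ at points in the linear span of the answers received so far. It outputs a point of $\K$ in that span. When started at the origin, CD, MOCO, their fully corrective variants, and all methods above are of this kind.

\begin{theorem}[Lower bounds]\label{thm.lower}
Let $k\ge1$, $6\le\kappa\le6k$ and $L,R>0$. For every conic oracle method with $k$ calls, there is an instance in $\mathbb R^{3k+1}$ that satisfies Assumptions~\ref{as.1} and \ref{as.2}, has $\|x^*\|\le R$ and $\sup_j\kappa_j\le\kappa$, and on which the output $x$ satisfies
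\[
f(x)-f^*\ge\frac{\kappa LR^2}{5292\,k^2},\qquad \dist_*(\nabla f(x),\K^*)\ge\frac{\kappa LR}{756\,k^2}.
\]
If in addition $\ip{\nabla f(x)}x=0$, then
\[
\dist_*(\nabla f(x),\K^*)\ge\frac{\sqrt\kappa\,LR}{172\,k^{3/2}} .
\]
\end{theorem}

Thus Theorems~\ref{thm.primal} and \ref{thm.dual} are optimal, up to absolute constants, over the class of instances with flatness at most $\kappa$. Requiring exact slackness costs a factor of order $\sqrt{k/\kappa}$. The optimality is for the class; a particular cone and norm may permit faster rates.

\section{Memory-Efficient OPCO for SDPs}

\subsection{Problem statement and implementation}

Following \cite{duchi,LG}, minimize $F(X):=f(\G(X)-b)$ over $X\in\mathbb S_+^n$, where $\G:\mathbb S^n\to\mathbb R^d$ is linear. Use the trace norm, and let $F$ satisfy Assumptions~\ref{as.1} and \ref{as.2}. Each $H_k$ is the image under $\G^*$ of a vector in $\mathbb R^d$. We take $v_k=q_kq_k^\top$, where $q_k$ is a unit eigenvector for the least eigenvalue of $H_k$.

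The planar search needs only $\G(X_k)$ and $\G(v_k)$, and $\tau_k$ needs one inner product in $\mathbb R^d$. The norm in the update of $Q_k$ is given by
\begin{equation}\label{eq.trace}
\|\tau v_{k-1}-\gamma v_k\|^2=(\tau+\gamma)^2-4\tau\gamma(q_{k-1}^\top q_k)^2 .
\end{equation}
Indeed, on a plane containing $q_{k-1}$ and $q_k$, this matrix has trace $\tau-\gamma$ and determinant $-\tau\gamma(1-(q_{k-1}^\top q_k)^2)\le0$. The iterate is updated linearly, so it can be replaced by a sketch $X_k\Omega$ with $\Omega\in\mathbb R^{n\times r}$, as in \cite{yurt,LG}. The working memory is $O(d+nr)$.

\subsection{Convergence}

The trace norm is not uniformly convex. However, Lemma~\ref{lem.Q} involves only the queries that are actually made.

\begin{theorem}\label{thm.sdp}
Suppose that the second smallest eigenvalue $\lambda$ of $\nabla F(X^*)$ is positive, and let $\chi:=\max\{1,LR/\lambda\}$. Then $1+Q_k\le200\chi^2$ for all $k$, and hence
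\[
F(X_{k+1})-F(X^*)\le\frac{400\,\chi^2LR^2}{(k+1)(k+2)} .
\]
\end{theorem}

The hypothesis holds when $X^*$ has rank one and is strictly complementary. We do not claim that this rate is optimal. When the trace is prescribed, FW converges linearly after a burn-in under a similar eigengap condition \cite{garber}.

\section{Conclusion}

Flatness determines the worst-case primal and dual complexity of optimization with the conic oracle. Safeguarded optimism attains the optimal primal rate without tuning and keeps the guarantee of MOCO. The optimal dual rate depends on whether slackness is exact or one-sided. Our analysis assumes exact oracle calls and searches, and the constants have not been optimized. Inexact versions and numerical tests remain to be studied.

\appendix

\subsection{Proof of Lemma \ref{lem.flat}}

Write $u=v(g)$, $t=t(g,w)$ and $\ell=\|u-w\|$. Part i) follows from $\ell\le2$.

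For ii), let $(\cdot|\cdot)$ be the inner product of the norm. Optimality in \eqref{eq.z} gives $(z(g)|w)+\ip gw\ge0$, that is, $(u|w)\ge1-t$. Hence $\ell^2\le2-2(u|w)\le2t$.

For the other parts, note that $(u+w)/2\in\K$, so
\begin{equation}\label{eq.mid}
1-\frac t2=-\frac{\ip g{(u+w)/2}}{\sigma(g)}\le\Big\|\frac{u+w}2\Big\| .
\end{equation}
Thus either $\ell<\epsilon$, or $t\ge2\delta(\epsilon)$. Together with $\ell\le2$, this proves iv).

For $u,w$ in the unit ball of $\ell_p$ or of the Schatten-$p$ norm, the Ball--Carlen--Lieb and Clarkson--McCarthy inequalities \cite{BCL} give
\[
\Big\|\frac{u+w}2\Big\|^2+(p-1)\frac{\ell^2}4\le1\quad(1<p\le2),\qquad
\Big\|\frac{u+w}2\Big\|^p+\Big(\frac\ell2\Big)^p\le1\quad(p\ge2).
\]
By \eqref{eq.mid}, the first implies $t\ge(p-1)\ell^2/4$. The second implies $t\ge\frac2p(\ell/2)^p$, and therefore
\[
\ell^2\le4(p/2)^{2/p}t^{2/p}\le6k^{-2/p}(kt)^{2/p}\le6k^{-2/p}(1+kt).
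\]
This proves iii). \qed

\subsection{Proof of Lemma \ref{lem.Q}}

Let $s_i:=i-Q_i$, so that $s_0=0$ and $\gamma_i=\min\{1,s_{i-1}/8\}$. Assume inductively that $s_{i-1}\ge0$. For $i\ge2$, the map
$\gamma\mapsto i\|\tau_iv_{i-1}-\gamma v_i\|^2/(i+1-2\gamma)$
is convex on $[0,1]$, since the perspective of a squared norm is convex. Comparing with its endpoint values, and using $i/(i-1)\le2$, gives
\[
Q_i\le\tau_i^2Q_{i-1}+(1-\gamma_i)\frac i{i+1}+2\gamma_i\nu_i .
\]
This also holds for $i=1$, because $\gamma_1=0$. Equivalently,
\begin{equation}\label{eq.slack}
s_i-s_{i-1}\ge(1-\tau_i^2)Q_{i-1}+\frac{1-\gamma_i}{i+1}+\gamma_i(1-2\nu_i).
\end{equation}
Since $\nu_i\le4$ and $s_{i-1}\ge8\gamma_i$, we obtain
\begin{equation}\label{eq.floor}
Q_i\le Q_{i-1}+8,\qquad s_i\ge\gamma_i+\frac{1-\gamma_i}{i+1}\ge\frac1{i+1}.
\end{equation}
This closes the induction and proves $Q_k\le k$.

Now assume \eqref{eq.nu}. If $k\le4\kappa$, then $1+Q_k\le5\kappa$, so suppose $k>4\kappa$. Let $m$ be the largest index in $\{1,\dots,k\}$ with $Q_{m-1}<2\kappa$. Then $Q_m<2\kappa+8$. For $m<i\le k$ we have $i>Q_{i-1}\ge2\kappa$, so \eqref{eq.nu} and \eqref{eq.slack} give
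\begin{equation}\label{eq.grow}
s_i-s_{i-1}\ge\gamma_i(1-2\kappa/k)\ge\gamma_i/2 .
\end{equation}
In particular, $Q_i-Q_{i-1}\le1-\gamma_i+2\kappa/k$. Hence $Q_k\le4\kappa+8+J$, where $J$ counts the indices $m<i\le k$ with $\gamma_i<1$.

By \eqref{eq.grow}, the sequence $s_m,\dots,s_k$ is nondecreasing. The counted indices are therefore $m+1,\dots,m+J$, and at each of them $s_i\ge\frac{17}{16}s_{i-1}$. Suppose $J\ge1$. Then $s_m<8$, so $m=Q_m+s_m<2\kappa+16$, and \eqref{eq.floor} gives $s_m\ge1/(19\kappa)$. Thus
\[
8>s_{m+J-1}\ge\frac{(17/16)^{J-1}}{19\kappa},\qquad\text{so}\qquad J\le1+16.5\ln(152\kappa)\le84+17\ln\kappa .
\]
It follows that $1+Q_k\le4\kappa+93+17\ln\kappa\le100\kappa$.

It remains to check \eqref{eq.nu} for $\kappa=\kappa_k$. If $\tau_i=0$, then $\nu_i\le1\le\kappa_k$. Otherwise $t(H_{i-1},v_i)=1-\tau_i$. Write $\tau_iv_{i-1}-v_i=\tau_i(v_{i-1}-v_i)+(1-\tau_i)(-v_i)$. Convexity and \eqref{eq.flat} give
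\[
\nu_i\le\tau_i\kappa_k\Big(\frac1k+1-\tau_i\Big)+1-\tau_i\le\kappa_k\Big(\frac1k+1-\tau_i^2\Big),
\]
as required. \qed

\subsection{Proof of Theorems \ref{thm.primal} and \ref{thm.stop}}

Let $h_i:=f(x_i)-f^*$, $\Delta_i:=h_{i-1}-h_i$ and $\xi_i:=g_i-g_{i-1}$. The optimality conditions of the planar search are
\[
\ip{g_i}{x_i}=0,\qquad\ip{g_i}{x_{i-1}}\ge0,\qquad\ip{g_i}{v_{i-1}}\ge0 .
\]
The first two give $D_f(x_{i-1},x_i)\le\Delta_i$. With Assumption~\ref{as.1} and the third, we get
\begin{equation}\label{eq.xi}
\|\xi_i\|_*^2\le2L\Delta_i,\qquad-\ip{g_{i-1}}{v_{i-1}}\le\ip{\xi_i}{v_{i-1}} .
\end{equation}

\emph{Step 1: a lower bound on $\sigma_k$.} Put $W_i:=i(i+1-2\gamma_i)/2>0$ and $P_k:=\sum_{i=1}^kW_i\Delta_i\ge0$. The weights in \eqref{eq.H} and summation by parts give
\[
A_k\sum_j\alpha_{kj}h_j=\sum_{i=1}^{k+1}ih_{i-1}-\sum_{i=1}^ki\gamma_i\Delta_i=A_kh_k+P_k .
\]
Since $\ip{g_j}{x_j}=0$, we have $h_j+D_f(x^*,x_j)=-\ip{g_j}{x^*}$. Therefore
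\begin{equation}\label{eq.gap}
A_k(h_k+\rho_k)+P_k=-\ip{H_k}{x^*}\le R\sigma_k .
\end{equation}
This proves the first claim of Theorem~\ref{thm.stop}. It also shows that $x_k$ is optimal if $\sigma_k=0$.

\emph{Step 2: an upper bound on $\sigma_k$.} Let $U_k:=\sigma_k+(k+1)\ip{g_k}{v_k}$. We claim that
\begin{equation}\label{eq.U}
U_k\le2\sqrt{LQ_kP_k}.
\end{equation}
For $k=0$, both sides vanish. For $k\ge1$, the update of $H_k$ and the definition of $\tau_k$ give
\[
U_k=-\ip{H_{k-1}}{v_k}-k\gamma_k\ip{\xi_k}{v_k}\le\tau_k\sigma_{k-1}-k\gamma_k\ip{\xi_k}{v_k}.
\]
By \eqref{eq.xi}, $\sigma_{k-1}\le U_{k-1}+k\ip{\xi_k}{v_{k-1}}$. Hence, by induction,
\begin{align*}
U_k&\le\tau_kU_{k-1}+k\ip{\xi_k}{\tau_kv_{k-1}-\gamma_kv_k}\\
&\le2\sqrt{L\tau_k^2Q_{k-1}P_{k-1}}+k\sqrt{2L\Delta_k}\,\|\tau_kv_{k-1}-\gamma_kv_k\|\\
&=2\sqrt{L\tau_k^2Q_{k-1}P_{k-1}}+2\sqrt{L(Q_k-\tau_k^2Q_{k-1})W_k\Delta_k}.
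\end{align*}
The Cauchy--Schwarz inequality now gives \eqref{eq.U}.

Set $P:=P_k+A_k\Delta_{k+1}$. Using \eqref{eq.xi}, $(k+1)^2\le2A_k$, and Cauchy--Schwarz once more,
\begin{equation}\label{eq.sig}
\sigma_k\le U_k+(k+1)\|\xi_{k+1}\|_*\le2\sqrt{LQ_kP_k}+2\sqrt{LA_k\Delta_{k+1}}\le2\sqrt{L(1+Q_k)P}.
\end{equation}

\emph{Step 3: combining the bounds.} Inequality \eqref{eq.gap} can be written as $A_k(h_{k+1}+\rho_k)+P\le R\sigma_k$. With \eqref{eq.sig},
\[
A_k(h_{k+1}+\rho_k)\le2R\sqrt{L(1+Q_k)P}-P\le LR^2(1+Q_k).
\]
This and Lemma~\ref{lem.Q} prove Theorem~\ref{thm.primal}. Substituting $P\le R\sigma_k$ in \eqref{eq.sig} gives $\sigma_k\le4LR(1+Q_k)$, which proves Theorem~\ref{thm.stop}. \qed

\subsection{Proof of Theorem \ref{thm.dual}}

\emph{Part i).} Each $y_i$ results from a planar search, so it has exact slackness. The choice $\eta=1$, $\theta=\sigma(\nabla f(y_i))/L$ shows that $f(y_{i+1})\le f(y_i)-\sigma(\nabla f(y_i))^2/(2L)$. Summing over $0\le i\le k$ gives $\sigma(\nabla f(y))^2\le2L(f(y_0)-f^*)/(k+1)$. Now apply Theorem~\ref{thm.primal}.

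\emph{Part ii).} Let $\phi:=\sigma^2/2$ and $c:=1-\frac1{2k}$. We first show that, for all $g$ and $p$,
\begin{equation}\label{eq.smooth}
c\,\phi(g+p)\le-\ip{g+p}{z(g)}-\tfrac12\|z(g)\|^2+2\kappa\|p\|_*^2 .
\end{equation}
Write $z=z(g)$, $z'=z(g+p)$, $s=\|z\|$ and $s'=\|z'\|$. By \eqref{eq.z}, the quantity $D:=\frac12s^2+\frac12s'^2+\ip g{z'}$ is nonnegative, and
\begin{equation}\label{eq.id}
\phi(g+p)=-\ip{g+p}z-\tfrac12s^2+\ip p{z-z'}-D .
\end{equation}
If $s,s'>0$, then $D=\frac12(s-s')^2+ss't$ with $t=t(g,v(g+p))$. Also $\|z-z'\|\le|s-s'|+\min\{s,s'\}\|v(g)-v(g+p)\|$. By \eqref{eq.flat},
\[
\|z-z'\|^2\le2(s-s')^2+2\kappa\Big(\frac{s'^2}k+ss't\Big)\le4\kappa\Big(D+\frac{\phi(g+p)}k\Big).
\]
The final bound also holds if $s'=0$, or if $s=0$ (so that $g\in\K^*$), because then $\|z-z'\|^2\le2D$. Consequently,
\[
\ip p{z-z'}\le2\kappa\|p\|_*^2+\frac{\|z-z'\|^2}{8\kappa}\le2\kappa\|p\|_*^2+D+\frac{\phi(g+p)}{2k}.
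\]
Substituting in \eqref{eq.id} proves \eqref{eq.smooth}.

In the rest of this proof, $g_i:=\nabla f(y_i)$ and $\xi_{i+1}:=g_{i+1}-g_i$. The point $y_{i+1}$ minimizes $f$ on the segment from $0$ to $y_i+\theta_iz_i$. Testing optimality against the two endpoints gives
\begin{equation}\label{eq.seg}
\ip{g_{i+1}}{y_{i+1}}\le0,\qquad\ip{g_{i+1}}{y_{i+1}-y_i}\le\theta_i\ip{g_{i+1}}{z_i}.
\end{equation}
The first inequality is one-sided slackness.

Define affine functions by $\Phi_0\equiv f^*$ and
\[
\Phi_{i+1}(y):=(1-\mu_i)\Phi_i(y)+\mu_i\big[f(y_{i+1})+\ip{g_{i+1}}{y-y_{i+1}}\big].
\]
Then $\Phi_i$ has slope $r_i$, and $\Phi_i\le f$ on $\K$. Hence, for $y\in\K$,
\[
G_i(y):=f(y)-\Phi_i(y)+\ip{r_i}y_+=f(y)-\Phi_i(0)+\ip{r_i}y_-\ge0 .
\]
The first expression for $G_i$ and \eqref{eq.seg} give
\begin{equation}\label{eq.G}
G_{i+1}(y_{i+1})\le(1-\mu_i)G_i(y_{i+1}).
\end{equation}
Since $0\le\eta_i\le1$, we have $\ip{r_i}{y_{i+1}}_-\le\ip{r_i}{y_i}_-+\theta_i\ip{r_i}{z_i}_-$. The second expression for $G_i$, Assumption~\ref{as.1} and \eqref{eq.seg} then give
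\begin{equation}\label{eq.G2}
G_i(y_{i+1})-G_i(y_i)\le\theta_i\ip{g_{i+1}}{z_i}+\theta_i\ip{r_i}{z_i}_--\frac{\|\xi_{i+1}\|_*^2}{2L}.
\end{equation}

For $i<k$, let $\beta_i:=16\kappa L/[(k-i)(k-i+1)]$. These weights satisfy
\[
\beta_i\theta_i=\mu_i,\qquad\frac{\beta_i}{2L}\ge2\kappa\mu_i^2,\qquad(1-\mu_i)\beta_{i+1}=\beta_i\quad(i<k-1).
\]
Apply \eqref{eq.smooth} with $g=(1-\mu_i)r_i+\mu_ig_i$ and $p=\mu_i\xi_{i+1}$, so that $g+p=r_{i+1}$ and $z(g)=z_i$. Adding $\beta_i$ times \eqref{eq.G2} yields
\begin{align*}
c\,\phi(r_{i+1})+\beta_i\big[G_i(y_{i+1})-G_i(y_i)\big]
&\le-(1-\mu_i)\ip{r_i}{z_i}+\mu_i\ip{r_i}{z_i}_--\tfrac12\|z_i\|^2\\
&\le\sigma(r_i)\|z_i\|-\tfrac12\|z_i\|^2\le\phi(r_i).
\end{align*}
Let $E_i:=\phi(r_i)+\beta_iG_i(y_i)$ for $i<k$, and $E_k:=\phi(r_k)$. The last display, \eqref{eq.G} and $G_i\ge0$ imply $cE_{i+1}\le E_i$ for all $i<k$. Since $c^k\ge1/2$, we get $E_k\le2E_0=2\beta_0(f(y_0)-f^*)$. Finally, $\mu_{k-1}=1$, so $r_k=\nabla f(y_k)$. By Theorem~\ref{thm.primal},
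\[
\sigma(\nabla f(y_k))^2\le\frac{64\kappa L\,(f(y_0)-f^*)}{k(k+1)}\le\frac{12800\,\kappa^2L^2R^2}{k^4},
\]
and $12800<114^2$. \qed

\subsection{Proof of Theorem \ref{thm.lower}}

The objective below is a smoothed maximum, in the tradition of \cite{NY,GN}, and Step 5 is the standard resisting rotation. The norm and the smoothing are matched so that each oracle call reveals only one coordinate.

Set $b=\kappa/6\in[1,k]$, $n=2k+1$, $B=n/b$ and $\varrho=e^{-1/b}$. We construct an instance with $L=1$ and $R=R_0:=21k^{3/2}/\sqrt b$. The general case follows on replacing $f(x)$ by $L(R/R_0)^2f(R_0x/R)$. In Steps 1--4, subscripts on $x$, $z$, $g$, $a$ and $\lambda$ denote coordinates, and $e_1,\dots,e_n$ is the standard basis.

\emph{Step 1: the geometry.} Let $\K=\mathbb R_+^n$ and $M_{ij}=\varrho^{|i-j|}$. The Toeplitz matrix $M$ has symbol $(1-\varrho^2)/(1-2\varrho\cos\omega+\varrho^2)$. Its eigenvalues therefore lie in $[1/m,m]$, where
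\[
m=\frac{1+\varrho}{1-\varrho}\le1+2b\le3b .
\]
Define $|x|:=\sqrt{x^\top Mx}$ and $\|x\|:=\max\{|x|,\|x\|_2\}$. Since $M$ has nonnegative entries and unit diagonal, $\|x\|=|x|$ on $\K$. The oracle is thus that of the Hilbert norm $|\cdot|$. By Lemma~\ref{lem.flat} ii),
\[
\|v(g)-w\|^2\le3b\,|v(g)-w|^2\le\kappa\,t(g,w).
\]
Hence $\kappa_j\le\kappa$ for all $j$. Also $\|e_j\|=1$ and $\|\mathbf 1\|\le\sqrt{3bn}\le3\sqrt{bk}$.

\emph{Step 2: the objective.} Let $\psi$ vanish on $(-\infty,-B-1]$ and have derivative
\[
\psi'(s)=\begin{cases}e^{-B}(1+B+s)_+,&s\le-B,\\ \min\{1,e^s\},&s\ge-B.\end{cases}
\]
This derivative is nonnegative, nondecreasing and $1$-Lipschitz. Define
\begin{equation}\label{eq.hard}
f(x):=\min_{0\le u\le B}\Big\{\frac b2(B-u)+\sum_{j=1}^n\psi(u-j/b-x_j)\Big\}.
\end{equation}
As a partial minimum of a jointly convex function, $f$ is convex. Given $x$, take a minimizer $u$ and put $\lambda_j:=\psi'(u-j/b-x_j)\ge0$. Keeping $u$ fixed shows that
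\[
f(y)\le f(x)-\ip\lambda{y-x}+\tfrac12\|y-x\|_2^2\quad\text{for all }y\in\mathbb R^n.
\]
Thus $f$ is differentiable, $\nabla f(x)=-\lambda$, and $f$ is $1$-smooth in $\|\cdot\|_2$. It is then $1$-smooth in the larger norm $\|\cdot\|$, so Assumption~\ref{as.1} holds.

The function $f$ depends on $x$ only through the numbers $\min\{x_j,2B+1\}$. Each planar search can therefore be restricted to a compact rectangle, and is attained. Moreover, $f\ge0$, and the choice $u=B$ shows that $f(x^*)=0$ at $x^*=(2B+1)\mathbf 1$. So Assumption~\ref{as.2} holds. Since $2B+1\le7k/b$, we have $\|x^*\|\le R_0$.

\emph{Step 3: one coordinate per call.} Let $V_l:=\operatorname{span}\{e_1,\dots,e_l\}$, with $V_0=\{0\}$, and let $T_l:=V_l+\mathbb R(\varrho,\varrho^2,\dots,\varrho^n)$. For $0\le l\le k$, we claim that
\begin{equation}\label{eq.chain}
x\in V_l\ \Rightarrow\ \nabla f(x)\in T_l,\qquad g\in T_l\ \Rightarrow\ v(g)\in V_{l+1}.
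\end{equation}
Let $x\in V_l$. At $u=(l+1)/b$, the derivative in $u$ of the expression minimized in \eqref{eq.hard} is at least
\[
-\frac b2+\frac{1-\varrho^{n-l}}{1-\varrho}\ge-\frac b2+b(1-e^{-1})>0,
\]
where we used $n-l\ge b$ and $1-\varrho\le1/b$. Every minimizer $u$ therefore satisfies
\begin{equation}\label{eq.u}
u<\frac{l+1}b<B,\qquad\sum_j\lambda_j\ge\frac b2 .
\end{equation}
The second inequality is the optimality condition at a point $u<B$. For $j\ge l+1$ we now have $-B\le u-j/b\le0$, so $\lambda_j=e^u\varrho^j$. This proves the first implication.

Next let $g\in T_l$, $z=z(g)$ and $a=Mz+g$. Optimality in \eqref{eq.z} gives $a\ge0$ and $a_jz_j=0$ for all $j$. For $l+1\le j<n$ we have $g_{j+1}=\varrho g_j$, and hence
\[
a_{j+1}-\varrho a_j=(1-\varrho^2)\sum_{i>j}\varrho^{i-j-1}z_i\ge(1-\varrho^2)z_{j+1}.
\]
If $z_{j+1}>0$, this forces $a_{j+1}>0$, a contradiction. So $z\in V_{l+1}$, which proves \eqref{eq.chain}.

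\emph{Step 4: errors on $\K\cap V_k$.} Let $x\in\K\cap V_k$. By \eqref{eq.u},
\[
f(x)\ge\frac b2(B-u)\ge\frac k2=\frac{\kappa R_0^2}{5292\,k^2},\qquad
\sigma(\nabla f(x))\ge\frac{\ip\lambda{\mathbf 1}}{\|\mathbf 1\|}\ge\frac16\sqrt{\frac bk}=\frac{\kappa R_0}{756\,k^2}.
\]
Suppose also that $\ip\lambda x=0$. Then $\lambda_i>0$ forces $x_i=0$, and so $\lambda_i=\min\{1,e^u\varrho^i\}$. Let $j$ be the first index with $\lambda_j>0$. Either $\lambda_j=1$, or $\lambda_i\le\varrho^{i-j}\lambda_j$ for all $i\ge j$. In the second case, \eqref{eq.u} gives $\lambda_j\ge\frac b2(1-\varrho)\ge\frac12(1-e^{-1})$. In both cases,
\[
\sigma(\nabla f(x))\ge\ip\lambda{e_j}\ge0.3\ge\frac{\sqrt\kappa\,R_0}{172\,k^{3/2}} .
\]

\emph{Step 5: arbitrary queries.} For a Euclidean isometry $U:\mathbb R^n\to\mathbb R^{n+k}$, consider the cone $U\K$, the objective $f(U^\top x)$, and the norm $\max\{|U^\top x|,\|x\|_2\}$. This instance has the same constants as the original one. Its oracle answers $g$ by $Uv(U^\top g)$.

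Choose an orthonormal basis $p_0,\dots,p_{n-1}$ of $\mathbb R^n$ with $T_l=\operatorname{span}\{p_0,\dots,p_l\}$ for $l\le k$. We define $U$ while the method runs. Fix a unit vector $Up_0$ at the start. Fix $Up_i$ just after the $i$th query for $1\le i\le k$, and fix the remaining images at the end. Each $Up_i$ is a unit vector orthogonal to the earlier images and to all queries made so far. There are at most $n-1+k$ such constraints, so this is possible.

Suppose that the first $l<k$ answers lie in $UV_l$. By \eqref{eq.chain}, all the free information on their span depends only on the restriction of $U$ to $T_l$, which is already fixed. The next query $g$ will be orthogonal to $Up_i$ for every $i>l$, so $U^\top g$ is a known element of $T_l$. By \eqref{eq.chain}, the answer lies in $UV_{l+1}$, and it is determined once $Up_{l+1}$ is chosen. By induction, the run is consistent with the final $U$, and the output lies in $U(\K\cap V_k)$. Step 4 completes the proof. \qed

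\subsection{Proof of Theorem \ref{thm.sdp}}

Theorem~\ref{thm.primal} and $Q_j\le j$ give $\rho_j\le2LR^2/(j+2)$. By convexity of the squared norm and Assumption~\ref{as.1},
\[
\|\bar g_j-\nabla F(X^*)\|_*^2\le2L\rho_j\le\frac{4L^2R^2}{j+2},
\]
where $\|\cdot\|_*$ is the operator norm. Let $\kappa=2\chi^2$ and $i>2\kappa$. Then $\|\bar g_{i-1}-\nabla F(X^*)\|_*\le\lambda$. By Weyl's inequality, $H_{i-1}$ has at most one negative eigenvalue, so $H_{i-1}\succeq-\sigma_{i-1}q_{i-1}q_{i-1}^\top$. It follows that $\tau_i\le(q_{i-1}^\top q_i)^2$. By \eqref{eq.trace},
\[
\nu_i\le(1+\tau_i)^2-4\tau_i^2=(1-\tau_i)(1+3\tau_i)\le2(1-\tau_i^2).
\]
Thus \eqref{eq.nu} holds with this $\kappa$ for every $k\ge1$. Lemma~\ref{lem.Q} gives $1+Q_k\le200\chi^2$, which is also true for $k=0$. Theorem~\ref{thm.primal} gives the rate. \qed

\end{document}
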